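\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Thr}{\mathrm{TH}}
\newcommand{\one}{\mathbf 1}

\title{On the Minimum Age of Information of Parallel FCFS Queues with Heterogeneous Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The routing of Poisson status updates to $n\ge2$ heterogeneous servers is studied, with the aim of minimizing the average age of information (AoI) over all causal policies. Every server has its own FCFS queue, no packet may be dropped, and all queues must remain stable. For exponential service times, we first determine the minimum average AoI up to absolute constants, for every $n$, all service rates and every load. A policy with a single queue-length threshold is always within an absolute factor of this minimum. Next, for fixed rates $\mu_i$ with sum $M$ and load $1-\eps\to1$, the minimum is shown to be asymptotic to $\log(1/\eps)/\max_i\{\mu_i\log(M/\mu_i)\}$, whereas random routing gives at least $1/(M\eps)$. If the maximizing server is unique, and always for two servers, a threshold policy randomized at its boundary is optimal up to an additive error that vanishes with $\eps$. For two unequal servers in this limit, it is the \emph{slower} server whose queue must be kept short, while the faster one holds the backlog. The logarithmic law is also extended, with its exact constant, to general service distributions of finite variance.
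\end{abstract}

\section{Introduction}

How to share one stream of packets among servers of different speeds is an old question in queuing theory. For the average delay with two exponential servers and a common queue, Lin and Kumar \cite{LinKumar} showed that a threshold rule is optimal: use the fast server whenever possible, and call on the slow one only when the backlog is large. In monitoring applications the relevant metric is instead the age of information (AoI), the time elapsed since the generation of the freshest delivered packet \cite{KYG}.

Bhati, Pillai and Vaze \cite{BPV} posed the AoI version of this problem. In their model each packet is routed on arrival to one of several first come first serve (FCFS) queues. They left open whether a threshold policy suffices, analyzed random routing instead, and proposed routing based on the queue states as a further problem. The difficulty is that a general policy may use the time stamp of every waiting packet, so that the control problem has a continuous state of unbounded dimension.

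In this paper we bound the AoI of \emph{every} stable causal policy in that model, and we match the bounds with threshold policies. These policies hold a chosen set of queues at or below a level $K$, and send the overflow to the other servers. One short queue is enough to keep the receiver fresh. A server with a short queue is sometimes idle, however, and stability limits the total idle capacity to the spare capacity of the system. The minimum AoI is determined by the best way to spend this budget.

\subsection{Prior Work}

The average AoI of the M/M/1 queue was found in \cite{KYG}, and its distribution in \cite{Inoue}. Two servers with a common queue are studied in \cite{Kam}. For separate lossless FCFS queues, \cite{BPV} observed that the AoI is the minimum of the ages of the individual queues, and optimized an approximation to its mean under random routing. Rossi, Badia and Munari \cite{Rossi} revisit the random split between two servers and report discrepancies with the closed form in \cite{BPV}, which we do not use. Fidler et al.\ \cite{Fidler} give AoI tail bounds for parallel queues, and find in their experiments that joining the shortest queue has little effect on the age. These works evaluate particular policies, and we are not aware of an earlier characterization of the optimum over all policies in this model. If packets may be reordered, preempted or discarded, a backlog need not delay fresh packets. That different problem is treated in \cite{Bedewy,Yates,Doncel,Javani}; see also the survey \cite{survey}.

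We borrow two ideas from the literature on delay. Spencer, Sudan and Xu \cite{SSX} showed that a single queue which may divert arrivals at a bounded rate has a logarithmic optimal mean length in heavy traffic, attained by a threshold. Our calculation for one short queue is of that kind. Keeping several queues short and one long is the principle of the size-aware dispatcher CARD of Xie, Grosof and Scully \cite{CARD}. We also use the steady-state drift method \cite{ES}.

\subsection{Our Contributions}

Arrivals are Poisson of rate $\lambda$, the service rates $\mu_i$ have sum $M$, and $\eps=1-\lambda/M$. Service is exponential except in the last item.

\begin{itemize}
\item We give an explicit formula for the minimum average AoI up to absolute constants, for all $n\ge2$, all rates and all loads. A threshold policy is within a factor $115$ of optimal (Theorem~\ref{thm:all}). Random routing has no such guarantee.

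\item For fixed rates and $\eps\to0$, the minimum is asymptotic to $\log(1/\eps)/\max_i\{\mu_i\log(M/\mu_i)\}$. We find it to within $O(1)$, or $O(\log\log(1/\eps))$ in one boundary case. When the maximizer is unique, and always for $n=2$, we find it to within $o(1)$, and a randomized threshold attains it to that accuracy (Theorem~\ref{thm:heavy}).

\item For two unequal servers and $\eps\to0$, every asymptotically optimal policy keeps the slow server's queue short. A suitable threshold is asymptotically optimal for AoI and for delay at once (Proposition~\ref{prop:two}).

\item For general service distributions of finite variance, we determine the leading term as $\eps\to0$, and a threshold policy attains it (Theorem~\ref{thm:gen}).
\end{itemize}
We do not claim that a threshold policy is exactly optimal at a fixed load.

\section{System Model}\label{sec:model}

Packets arrive as a Poisson process of rate $\lambda$ and are stamped with their arrival times. Each is sent at once to one of $n\ge2$ servers with rates $\mu_1\ge\dots\ge\mu_n>0$. Server $i$ has an unlimited FCFS queue and an independent Poisson clock of rate $\mu_i$. At each tick it delivers its first packet, if it has one. Let $Q_i(t)$ be the number of packets at server $i$, including the one in service. For a set $B$ of servers write $\mu_B=\sum_{i\in B}\mu_i$ and $Q_B=\sum_{i\in B}Q_i$. Logarithms are natural, and
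\[
M=\sum_i\mu_i,\qquad \delta=M-\lambda>0,\qquad \eps=\delta/M,\qquad L=\log(1/\eps).
\]

The system starts empty with age zero. The AoI $\Delta(t)$ is $t$ minus the largest time stamp delivered by time $t$. A \emph{policy} routes each packet using the entire past and independent randomization, and need not be stationary. It is \emph{stable} if $\E Q_i(t)/t\to0$ for every $i$. We are interested in
\[
\bar\Delta=\limsup_{t\to\infty}\frac1t\int_0^t\E\Delta(s)\,ds,
\qquad
\Delta^*=\inf_{\text{stable policies}}\bar\Delta .
\]

Let $S$ be a nonempty proper subset of the servers, called the \emph{protected} servers, and let $K\ge1$ be an integer. The \emph{threshold policy} $\Thr(S,K)$ sends an arrival to the shortest protected queue if that queue has fewer than $K$ packets, breaking ties by index. Otherwise it sends the arrival to server $j\notin S$ with probability $\mu_j/(M-\mu_S)$.

It is convenient to look forward in time. Let $T(s)$ be the time from $s$ until the first delivery of a packet that arrives after $s$. Then $\Delta(t)$ is the length of the set $\{s\in[0,t]:s+T(s)>t\}$. By Fubini's theorem, $\int_0^t\Delta(s)\,ds=\int_0^t\min\{T(s),t-s\}\,ds$. Hence for every $x>0$,
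\begin{equation}\label{eq:forward}
\int_0^t\min\{T(s),x\}\,ds-x^2\;\le\;\int_0^t\Delta(s)\,ds\;\le\;\int_0^tT(s)\,ds .
\end{equation}
Since $T(s)$ exceeds the time to the next arrival, $\Delta^*\ge1/\lambda$.

\section{Minimum Average AoI in a Multi-Server System}

We begin with constraints that hold for every stable policy. The space $\{0,1,\dots,\infty\}^n$ is compact. Hence there are times $t_\nu\to\infty$ along which the law of $Q(s)=(Q_i(s))_i$, averaged over $s\in[0,t_\nu]$, converges to some law $\pi$. Let $G_i(k)$ be the time of the $k$th tick of an independent copy of clock $i$, with $G_i(\infty)=\infty$, and put
\[
\phi(q)=\E\min_iG_i(q_i+1).
\]

\begin{lemma}\label{lem:flow}
For every stable policy:
\begin{enumerate}
\item[(a)] $\sum_i\mu_i\pi(Q_i=0)=\delta$.
\item[(b)] For $k\ge1$, packets join queue $i$ in position $k$ at limiting mean rate $\mu_i\pi(Q_i=k)$, and this is at most $\lambda\pi(Q_i=k-1)$.
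\item[(c)] For nonempty $B$ and finite $k\ge0$, $\pi(Q_B=k)\le(\delta/\mu_B)(M/\mu_B)^k$.
\item[(d)] $\bar\Delta\ge\E_\pi\phi(Q)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The events in (a)--(c) are both open and closed, so their time-averaged probabilities converge. Part (a) follows from
$\sum_i\E Q_i(t)=\lambda t-\sum_i\mu_i\int_0^tP(Q_i(s)>0)\,ds$.

The numbers of jumps of $Q_B$ from $k-1$ to $k$ and from $k$ to $k-1$ differ by at most one. Put $p_k=\pi(Q_B=k)$ and $\delta_k=\sum_{i\in B}\mu_i\pi(Q_i=0,Q_B=k)$. The downward jumps have limiting rate $\mu_Bp_k-\delta_k$, and the upward jumps have rate at most $\lambda p_{k-1}$. For $B=\{i\}$ this is (b). In general $\mu_Bp_0=\delta_0$, so induction gives $\mu_Bp_k\le\sum_{j\le k}\delta_j(\lambda/\mu_B)^{k-j}$. As $\sum_j\delta_j\le\delta$, we get (c).

A packet that joins queue $i$ after $s$ cannot leave before the $(Q_i(s)+1)$th tick of clock $i$ after $s$. Thus $\E\min\{T(s),x\}\ge\E\phi_x(Q(s))$, where $\phi_x(q)=\E\min\{x,\min_iG_i(q_i+1)\}$ is continuous. Apply \eqref{eq:forward} along $t_\nu$ and let $x\to\infty$ to get (d).
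\end{IEEEproof}

\begin{prop}\label{prop:random}
Every stable random routing, with fixed probabilities $\alpha_i$, has $\bar\Delta\ge1/\delta$.
\end{prop}
\begin{IEEEproof}
The queues are independent M/M/1 queues. Under $\pi$, the variables $G_i(Q_i+1)$ are therefore independent exponentials of rates $\mu_i-\alpha_i\lambda$, where rate zero means an infinite value. These rates sum to $\delta$. Apply Lemma~\ref{lem:flow}(d).
\end{IEEEproof}

Under $\Thr(S,K)$ the protected queues form a finite Markov chain. We call it \emph{full} when all of them have length $K$. This state can be reached from every state, so the stationary law is unique. Define the deficits $D_i=K-Q_i$ for $i\in S$, their sum $D$, and the stationary \emph{lost capacity}
\[
\ell=\sum_{i\in S}\mu_iP(Q_i=0).
\]

\begin{lemma}\label{lem:thr}
Under $\Thr(S,K)$:
\begin{enumerate}
\item[(a)] If $\ell<\delta$, the policy is stable.
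\item[(b)] If $S=\{i\}$ and $r=\lambda/\mu_i$, then $\ell=\mu_i/(1+r+\dots+r^K)$ and
\begin{equation}\label{eq:single}
\bar\Delta\le\frac{\E Q_i+1}{\mu_i}+\frac p\lambda\le\frac{K+1}{\mu_i}+\frac1\lambda .
\end{equation}
Here $\E Q_i$ is the stationary mean, and $p$ is the stationary probability that queue $i$ is empty just before its next admission.
\item[(c)] If $\rho=\mu_S/\lambda<1$, then $P(D\ge d)\le\rho^d$, both in stationarity and at any fixed time after a start from the full state. From total deficit $d$, the mean time to become full is at most $d/(\lambda-\mu_S)$.
\item[(d)] Suppose clock $i\in S$ ticks in $(s,s']$ and the chain is full at $s'$. Then a packet that arrived after $s$ is delivered by the $K$th tick of clock $i$ after $s'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The overflow has almost sure long-run rate $\lambda-\mu_S+\ell<M-\mu_S$. So each unprotected queue is fed at less than its service rate, and $Q_j(t)/t\to0$ almost surely. Domination by the arrival count gives convergence in mean.

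(b) Queue $i$ is an M/M/1/$K$ queue. The first packet admitted after $s$ leaves after $Q_i(s)+1$ services and possibly one idle period. That period occurs with probability $p$ and then has mean $1/\lambda$. Now use \eqref{eq:forward}.

(c) $D$ rises only at ticks of protected clocks, and falls at every arrival while it is positive. It is thus dominated by an M/M/1 queue with input rate $\mu_S$ and service rate $\lambda$.

(d) Just after the tick, $Q_i<K$. So the last of the $K$ packets in queue $i$ at $s'$ arrived after $s$.
\end{IEEEproof}

We can now describe $\Delta^*$ for all parameters. Let $r_+=\max\{1,\lambda/\mu_1\}$, and let $\kappa$ be the least integer $k\ge1$ with $\delta(1+r_++\dots+r_+^{k-1})\ge\mu_1$. For $k\ge1$, define
\begin{align}
P_k&=\max\Bigl\{\sum_{i\ge2}y_i\mu_i^{k+1}:\ 0\le y_i\le1,\ \sum_{i\ge2}y_i\mu_i\le\lambda\Bigr\},\label{eq:Pk}\\
w_k&=\min\{\delta\lambda^k,\,P_k\}^{1/(k+1)}.\notag
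\end{align}
The maximum is obtained by filling the $y_i$ in the order $i=2,3,\dots$. In particular $P_k=\sum_{i\ge2}\mu_i^{k+1}$ when $\delta\le\mu_1$. Put
\begin{equation}\label{eq:tau}
\tau_0=\frac{\kappa}{\mu_1},\qquad \tau_k=\frac{k+1}{w_k}\ \ (k\ge1),\qquad \tau=\min_{k\ge0}\tau_k .
\end{equation}
The minimum exists because $w_k\le\max\{\lambda,\mu_2\}$. The term $\tau_0$ accounts for the fastest server. The term $\tau_k$ accounts for packets that join another queue in position $k$. Their supply is limited by the spare capacity through $\delta\lambda^k$, and by the servers and the arrivals through $P_k$.

\begin{theorem}\label{thm:all}
For every $n\ge2$, all exponential service rates and every $0<\lambda<M$, there is a stable threshold policy $\Thr(S,K)$ such that
\[
\max\Bigl\{\frac\tau7,\frac1\lambda\Bigr\}\le\Delta^*\le\bar\Delta_{\Thr(S,K)}\le16\tau+\frac3\lambda .
\]
In particular, $\bar\Delta_{\Thr(S,K)}\le115\,\Delta^*$.
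\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:all}, which constructs $S$ and $K$. The constants have not been optimized.
\end{IEEEproof}

The theorem shows when the restriction to random routing in \cite{BPV} is costly. It loses only a constant factor if $\lambda$ can be chosen, and it can lose an unbounded factor if $\lambda$ is imposed.

\begin{cor}
(a) Let $\|\mu\|=(\sum_i\mu_i^2)^{1/2}$. Then $1/7\le\|\mu\|\inf_\lambda\Delta^*\le70$. Random routing with every utilization equal to $1/2$ has $\bar\Delta\le C/\|\mu\|$ for an absolute constant $C$.

(b) Take $n$ servers of rate $1$ and $\delta=n^{-\gamma}$, with $\gamma\ge0$ fixed. As $n\to\infty$,
\[
\Delta^*=\Theta(n^{-\beta}),\qquad \beta=\max_{k\ge1}\frac{\min\{1,k-\gamma\}}{k+1}>0,
\]
whereas every stable random routing has $\bar\Delta\ge n^{\gamma}$.
\end{cor}
\begin{IEEEproof}
(a) Since $\mu_1\le\|\mu\|$ and $w_k\le\|\mu\|$, we always have $\tau\ge1/\|\mu\|$. At $\lambda=M/2$ we have $\kappa\le2$, $\delta\lambda\ge\|\mu\|^2/4$ and $P_1\ge\frac12\sum_{i\ge2}\mu_i^2$. Thus $\tau_0\le4/\|\mu\|$ if $\mu_1^2\ge\|\mu\|^2/2$, and $\tau_1\le4/\|\mu\|$ otherwise. This gives the two bounds.

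By \cite{Inoue}, the stationary age of queue $i$ at utilization $1/2$ exceeds $x$ with probability $3e^{-u/2}-(2+u/2)e^{-u}$, where $u=\mu_ix$. This tail equals $1-u^2/8+O(u^3)$ near zero and decays exponentially, so it is at most $e^{-c\min\{u,u^2\}}$ for some $c>0$. As in \cite{BPV}, the tail of $\Delta$ is the product of these tails. It is therefore at most $e^{-c\min\{v,v^2\}}$ with $v=\|\mu\|x$. Integrate over $x$.

(b) Here $\tau_0\ge1$, $P_k=n-1$ and $n-1\le\lambda<n$. Substitute in \eqref{eq:tau}, and use Proposition~\ref{prop:random}.
\end{IEEEproof}

In heavy traffic we can remove the constant factor. Fix the rates and let $\eps\to0$. Implied constants, and a constant $c>0$ that may change from line to line, now depend on the rates. Define
\[
f(x)=x\log\frac Mx,\qquad \Gamma=\max_if(\mu_i),\qquad \Lambda=\frac L\Gamma .
\]
Call server $i$ \emph{best} if $f(\mu_i)=\Gamma$, and let $a$ be the smallest rate of a best server. Let $m$ be the largest integer such that at least $m$ servers have rate $a$ and $f(ma)\ge\Gamma$. Let $e_m$ be the expected maximum of $m$ independent standard normal variables, so that $e_1=0$.

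\begin{theorem}\label{thm:heavy}
Fix $n\ge2$ exponential servers and let $\eps\to0$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:heavy}
\Delta^*=\Lambda-e_m\sqrt{\Lambda/a}+O(1).
\end{equation}
The same expansion holds for a stable policy $\Thr(S,K)$ in which $S$ consists of $m$ servers of rate $a$ and $K=a\Lambda+O(1)$. In the boundary case where $m\ge2$ and $f(ma)=\Gamma$, both $O(1)$ terms are replaced by $O(\log L)$.
\item[(b)] Suppose that all best servers have rate $a$ and that $m=1$. This holds if the best server is unique, and always if $n=2$. Then, with $r=\lambda/a$,
\begin{equation}\label{eq:H}
\Delta^*=H+O(\eps^c),\qquad H=\frac1a\sum_{k\ge0}\Bigl(1-\frac\delta a\cdot\frac{r^k-1}{r-1}\Bigr)^+ .
\end{equation}
The value $H+O(\eps^c)$ is attained by a stable threshold policy that protects one best server and admits only with a fixed probability when that queue has length $K-1$.
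\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:heavy}.
\end{IEEEproof}

The function $f$ has a simple meaning. A protected server of rate $x$ is idle with probability of order $(x/M)^K$. Stability then requires $K\approx L/\log(M/x)$, and the age is about $K/x$. A fast server drains its queue quickly, but for the same reason it needs a long queue to stay busy. The two effects balance at $x=M/e$. With two servers, the balance always favors the slower one.

\begin{prop}\label{prop:two}
Fix two exponential servers and let $\eps\to0$.
\begin{enumerate}
\item[(a)] If $\mu_1>\mu_2$, then $f(\mu_2)>f(\mu_1)$. Under any stable policies with $\bar\Delta\sim\Delta^*$, we have $Q_2/(\mu_2\Lambda)\to1$ and $Q_1/Q_2\to\infty$ in $\pi$-probability.
\item[(b)] The policy $\Thr(\{2\},K)$ with $K=\lceil\log(\mu_2L/\delta)/\log(\lambda/\mu_2)\rceil$ is stable, has $\bar\Delta\sim\Delta^*$, and has average delay $\sim1/\delta$. No policy has average delay below $1/\delta$.
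\end{enumerate}
Here average delay means the long-run mean number of packets in the system, divided by $\lambda$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

Finally, we drop the exponential assumption. Let the service times at server $i$ be independent copies of $Y_i>0$, with mean $1/\mu_i$ and finite variance, independent of the arrivals and of the other servers. A policy sees elapsed service times but not remaining ones. The strictly convex generating function $\psi_i(z)=\E e^{-M(1-z)Y_i}$ has $\psi_i(0)>0$ and $\psi_i'(1)=M/\mu_i>1$. It therefore has a unique fixed point $\sigma_i\in(0,1)$, with $\psi_i(z)>z$ on $[0,\sigma_i)$ and $\psi_i(z)<z$ on $(\sigma_i,1)$. For exponential service, $\sigma_i=\mu_i/M$.

\begin{theorem}\label{thm:gen}
Fix $n\ge2$ servers with such service distributions. As $\eps\to0$,
\[
\Delta^*\sim\frac{\log(1/\eps)}{\max_i\{\mu_i\log(1/\sigma_i)\}} .
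\]
Stable threshold policies that protect one maximizing server attain $\bar\Delta\sim\Delta^*$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gen}.
\end{IEEEproof}

\section{Numerical Study}

Table~\ref{tab} evaluates our formulas for the rates $(\mu_1,\mu_2)=(25,15)$ used in \cite{BPV}. No simulation is involved. The second column is the lower bound of Proposition~\ref{prop:random}. The next two give the smallest $K$ with $\ell<\delta$ for $\Thr(\{2\},K)$, and the first bound in \eqref{eq:single} with $p$ replaced by $1$, rounded up. The last column is the asymptotic value \eqref{eq:H}, which is not a bound at a fixed load.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Load $\lambda/M$ & Random routing: at least & $K$ & Threshold policy: at most & $H$\\
\hline
0.9 & 0.25 & 2 & 0.196 & 0.122\\ \hline
0.99 & 2.5 & 4 & 0.321 & 0.255\\ \hline
0.999 & 25 & 6 & 0.453 & 0.406\\ \hline
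0.9999 & 250 & 8 & 0.586 & 0.556\\ \hline
\end{tabular}
\caption{Average AoI for $(\mu_1,\mu_2)=(25,15)$}\label{tab}
\end{table}

The threshold policy already beats every stable random routing at load $0.9$, and at load $0.99$ it does so by a factor of more than seven. For these rates $f(15)\approx14.71$ and $f(25)\approx11.75$.

For $n=2,3,4,5,6$ identical servers, Theorem~\ref{thm:heavy} protects $m=1,1,2,2,3$ of them respectively. The boundary case occurs at $n=4$. Two identical servers of rate $\mu$ give $\Delta^*=\mu^{-1}\log_2(1/\eps)+O(1)$.

\section{Conclusion}

For lossless routing of Poisson updates to exponential FCFS servers, one queue-length threshold is within an absolute factor of the best stable causal policy at every load. In heavy traffic it is asymptotically optimal, and it reduces the AoI from order $1/\eps$ under random routing to order $\log(1/\eps)$. Which server to protect is then decided by $\mu_i\log(M/\mu_i)$ and not by speed alone. The exact optimal policy at a fixed load, and the best constant in Theorem~\ref{thm:all}, remain open.

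\appendices

\section{Arbitrary Loads in Theorem~\ref{thm:all}}\label{app:all}

\subsection{Lower bound}

Fix a stable policy, and let
\[
F(x)=\limsup_\nu\frac1{t_\nu}\int_0^{t_\nu}P(T(s)\le x)\,ds .
\]
We bound separately the contributions of server $1$ and of the other servers.

By Lemma~\ref{lem:flow}(a,b), $\pi(Q_1<k)\le(\delta/\mu_1)(1+r_++\dots+r_+^{k-1})$. The right side divided by $k$ is nondecreasing in $k$. If $\kappa\ge2$, the right side is below $1$ at $k=\kappa-1$, and so $\pi(Q_1<k)\le k/(\kappa-1)$ for all $k$. In every case $\pi(Q_1<k)\le2k/\kappa$. Server $1$ can cause $T(s)\le x$ only if its clock ticks more than $Q_1(s)$ times in $(s,s+x]$. This number of ticks is independent of $Q_1(s)$ and has mean $\mu_1x$. So server $1$ contributes at most $2\mu_1x/\kappa=2x/\tau_0$ to $F(x)$.

A packet that joins queue $i$ in position $k$ has a delay distributed as $G_i(k)$, whatever the past. The set of $s$ for which it causes $T(s)\le x$ has mean length at most
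\[
\E(x-G_i(k))^+\le\int_0^x\frac{(\mu_iu)^k}{k!}\,du=\frac{\mu_i^kx^{k+1}}{(k+1)!}.
\]
By Lemma~\ref{lem:flow}(b) and dominated convergence in $k$, the servers $i\ge2$ contribute at most
\[
\sum_{k\ge1}\frac{x^{k+1}}{(k+1)!}\sum_{i\ge2}\mu_i^{k+1}\pi(Q_i=k).
\]
The inner sum is at most $\delta\lambda^k$, since $\mu_i^{k}\pi(Q_i=k)\le\lambda^k\pi(Q_i=0)$. It is also at most $P_k$, since $y_i=\pi(Q_i=k)$ is feasible in \eqref{eq:Pk} by Lemma~\ref{lem:flow}(a). So it is at most $w_k^{k+1}\le((k+1)/\tau)^{k+1}$.

Stirling's bound gives $j^j/j!\le e^j/3$ for $j\ge2$. Hence for $0\le v\le1/4$,
\[
F(v\tau)\le2v+\frac{(ev)^2}{3(1-ev)}\le2v+8v^2 .
\]
By \eqref{eq:forward} and Fatou's lemma,
\[
\bar\Delta\ge\tau\int_0^{1/4}(1-2v-8v^2)\,dv=\frac{7\tau}{48}>\frac\tau7 .
\]
The bound $1/\lambda$ was noted in Section~\ref{sec:model}.

\subsection{Upper bound}

For each $k\ge0$ we construct a threshold policy with $\ell<\delta$ and $\bar\Delta\le16\tau_k+3/\lambda$. For $k\ge1$ write $w=w_k$, and note that $2/w\le\tau_k$.

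\emph{Case 1: $k=0$.} Take $S=\{1\}$, and put $r=\lambda/\mu_1$ and $s_K=1+r+\dots+r^K$. If $r\ge1$, then $K=\kappa$ gives $\ell<\delta$ and $\E Q_1+1\le\kappa+1$.

If $r<1$, then $\kappa=\lceil\mu_1/\delta\rceil$. Take the least $K\ge1$ with $s_K>\mu_1/\delta$, which exists because $\mu_1-\lambda<\delta$. Then $\ell<\delta$. Since $P(Q_1\ge j)\le r^j$, we have $\E Q_1+1\le s_K\le s_{K-1}+1\le\kappa+1$. In both cases \eqref{eq:single} gives $\bar\Delta\le2\tau_0+1/\lambda$.

\emph{Case 2: $k\ge1$ and $\mu_2>w/8$.} Take $S=\{2\}$. We have $2/\mu_2\le8\tau_k$ and $\lambda\ge2\mu_2-\delta$.

If $\delta>\mu_2/2$, take $K=1$, so that $\ell=\mu_2^2/(\mu_2+\lambda)$. Either $\delta\ge\mu_2>\ell$, or $\lambda>\mu_2$ and $\ell<\mu_2/2<\delta$. By \eqref{eq:single}, $\bar\Delta\le8\tau_k+1/\lambda$.

If $\delta\le\mu_2/2$, then $\mu_2\le2\lambda/3$ and $\delta<\lambda$, so $w<\lambda$. Take $K=\lceil(k+1)\log(\lambda/w)/\log(\lambda/\mu_2)\rceil$. Then
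\[
\ell<\mu_2(\mu_2/\lambda)^K\le\mu_2(w/\lambda)^{k+1}\le\mu_2\delta/\lambda<\delta .
\]
With $g(x)=x\log(\lambda/x)$ we have $(K+1)/\mu_2\le2/\mu_2+\tau_k\,g(w)/g(\mu_2)$. By \eqref{eq:single}, it suffices to show $g(w)\le8g(\mu_2)$. If $w\ge\mu_2$, this follows from $w<8\mu_2$. If $w<\mu_2\le\lambda/e$, it holds because $g$ increases up to $\lambda/e$. In the remaining case, $g(\mu_2)\ge g(2\lambda/3)>\lambda/4$ and $g(w)\le\lambda/e$.

\emph{Case 3: $k\ge1$ and $\mu_2\le w/8$.} From $w^{k+1}\le P_k\le\lambda\mu_2^k$ we get $w\le\lambda/8$, and so $\mu_2\le\lambda/64$. Take $K=k$ and $S=\{2,\dots,j\}$, where $j$ is maximal subject to
\begin{equation}\label{eq:greedy}
\mu_S\le\lambda/4,\qquad W:=\sum_{i\in S}\mu_i^{k+1}\le(w/4)^{k+1}.
\end{equation}
Both constraints hold for $j=2$, and the second fails for $j=n$ because $P_k\ge w^{k+1}$.

Since $S$ contains the fastest of the servers $i\ge2$,
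\[
P_k\le W+(\lambda-\mu_S)\mu_j^k\le\lambda W/\mu_S .
\]
Hence $\mu_S\le\lambda4^{-(k+1)}\le\lambda/16$, and adding server $j+1$ does not violate the first constraint in \eqref{eq:greedy}. It must violate the second, so
\begin{equation}\label{eq:W}
W>(w/4)^{k+1}-(w/8)^{k+1}\ge\tfrac34(w/4)^{k+1}.
\end{equation}

We next bound $\ell$. Fix $i\in S$ and let $V_d=2^D\one\{D_i\ge d\}$. Let $d\ge1$. On $\{D_i\ge d\}$ the drift of $V_d$ is at most $(\mu_S-\lambda/2)2^D\le-\lambda V_d/4$. On $\{D_i=d-1\}$ it is at most $2\mu_iV_{d-1}$, and elsewhere it is zero. The stationary mean drift vanishes, so $\E V_d\le(8\mu_i/\lambda)\E V_{d-1}$. Lemma~\ref{lem:thr}(c) gives $\E V_0\le3/2$. Therefore
\[
P(Q_i=0)\le2^{-k}\E V_k\le\tfrac32(4\mu_i/\lambda)^k,
\qquad
\ell\le\frac32\cdot\frac{4^kW}{\lambda^k}\le\frac{3w^{k+1}}{8\lambda^k}<\delta .
\]

To bound $T(s)$, put $h=8/w$. Starting at $s$, wait until the chain is full, and then divide time into rounds. A round consists of a window of length $h$, a wait until the chain is full, a window of length $kh$, and another such wait. The rounds are i.i.d. By Lemma~\ref{lem:thr}(c) with $\rho\le1/4$, each wait has mean at most $(1/3)/(3\lambda/4)=4/(9\lambda)$. The same holds for the initial wait in stationarity.

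Call a round successful if some protected clock ticks at least once in the first window and at least $k$ times in the second. By Lemma~\ref{lem:thr}(d), $s+T(s)$ is no later than the end of the first successful round. The second window starts at a stopping time, so the tick counts are independent across windows and servers. Split the second window into $k$ equal parts. Since $\mu_ih\le1$, clock $i$ succeeds with probability at least
\[
(1-e^{-\mu_ih})^{k+1}\ge(\mu_ih/2)^{k+1}=(4\mu_i/w)^{k+1}.
\]
By \eqref{eq:W} these numbers sum to at least $3/4$. A round therefore succeeds with probability at least $1-e^{-3/4}>1/2$. Wald's identity and \eqref{eq:forward} give
\[
\bar\Delta\le\frac4{9\lambda}+2\Bigl((k+1)h+\frac8{9\lambda}\Bigr)\le16\tau_k+\frac3\lambda .
\]

Choosing $k$ with $\tau_k=\tau$ proves the upper bound. Finally, $16\tau+3/\lambda\le(112+3)\Delta^*$.

\section{Heavy Traffic in Theorem~\ref{thm:heavy}}\label{app:heavy}

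We use the mean central limit theorem \cite{Goldstein}: a standardized sum of $k$ i.i.d.\ variables with finite third absolute moment is within $O(k^{-1/2})$ of the standard normal law in Wasserstein-1 distance. Couple each clock with its own normal variable, and note that the minimum is a Lipschitz function. For a set $A$ of $j$ servers of rate $a$, this gives
\begin{equation}\label{eq:clt}
\E\min_{i\in A}G_i(k)=\frac{k-e_j\sqrt k}{a}+O(1).
\end{equation}

\subsection{Lower bounds}

All estimates here are uniform over stable policies. Choose $\eta\in(0,1)$ such that $(1+\eta)f(\mu_B)<\Gamma$ for every nonempty $B$ with $f(\mu_B)<\Gamma$. Call queue $i$ \emph{short} if $Q_i\le(1+\eta)\mu_i\Lambda$. For such a set $B$, Lemma~\ref{lem:flow}(c) gives
\begin{equation}\label{eq:short}
\pi(\text{all queues in $B$ are short})\le O(L)\,\eps^{1-(1+\eta)f(\mu_B)/\Gamma}=O(\eps^c).
\end{equation}
So, outside an event of probability $O(\eps^c)$, every nonempty set $B$ of short queues has $f(\mu_B)\ge\Gamma$. Call such states \emph{good}.

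In a good state all short queues belong to best servers. The function $f$ increases strictly up to $M/e$ and then decreases strictly. If two or more queues are short, none of them can have rate at least $M/e$, since a pair containing it would have $f(\mu_B)<\Gamma$. They therefore all have rate $a$, and there are at most $m$ of them. Thus in a good state $q$ the short queues lie in a nonempty set $A$, which is either one best server or at most $m$ servers of rate $a$.

Take integers $k_i=\mu_i\Lambda+O(1)$, and put
\[
V=\min_{i\in A}G_i(\min\{q_i+1,k_i\}),\qquad V'=\min_{i\notin A}G_i(q_i+1),\qquad x=(1+\eta/2)\Lambda .
\]
Then $\min_iG_i(q_i+1)\ge\min\{V,V'\}\ge V-(V-x)^+-x\one\{V'<x\}$. By Chernoff's bound the last two terms have mean $O(\eps^c)$. Hence for good $q$,
\begin{equation}\label{eq:key}
\phi(q)\ge\E\min_{i\in A}G_i(\min\{q_i+1,k_i\})-O(\eps^c).
\end{equation}

For (a), take $k_i=\lceil\mu_i\Lambda\rceil$. The expectation in \eqref{eq:key} is at least
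\[
\E\min_{i\in A}G_i(k_i)-\sum_{i\text{ best}}\frac{(k_i-q_i)^+}{\mu_i}.
\]
The first term is at least $\Lambda$ if $|A|=1$, and at least $\Lambda-e_m\sqrt{\Lambda/a}-O(1)$ otherwise, by \eqref{eq:clt}. For a best server $(M/\mu_i)^{\mu_i\Lambda}=1/\eps$, so Lemma~\ref{lem:flow}(c) gives
\[
\E_\pi(k_i-Q_i)^+\le\frac\delta{\mu_i}\sum_{j\ge1}j\,(M/\mu_i)^{k_i-j}=O(1).
\]
Discarding the states that are not good costs $O(L\eps^c)$. Lemma~\ref{lem:flow}(d) now gives the lower bound in \eqref{eq:heavy}.

For (b), let $R_k=(\delta/a)(r^k-1)/(r-1)$, and let $k_0$ be the least $k$ with $R_k\ge1$. Then $k_0=a\Lambda+O(1)$. Let $Q_*$ be the least queue length among the best servers. Lemma~\ref{lem:flow}(a,b) gives
\[
\pi(Q_*<k)\le\sum_{i\text{ best}}\pi(Q_i=0)\,(1+r+\dots+r^{k-1})\le R_k .
\]
Here $A$ is one best server. Using \eqref{eq:key} with $k_i=k_0$,
\[
\bar\Delta\ge\frac{\E_\pi\min\{Q_*+1,k_0\}}a-O(\eps^c)
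\ge\frac1a\sum_{k<k_0}(1-R_k)-O(\eps^c)=H-O(\eps^c).
\]

\subsection{Upper bound in (a)}

Protect $m$ servers of rate $a$. Since $f(ma)>0$, we have $ma<M$, and $\lambda-ma$ is bounded away from zero for small $\eps$. We first show that these servers compete so little for arrivals that each is idle about as rarely as if it alone were protected.

For $b>1$ and $1\le j\le m$, put $z_j=b^{1/j}$ and $\gamma_j=\lambda/z_j-ja$. If $b\to M/a$, then $\gamma_j$ has a positive limit exactly when $f(ja)>\Gamma$. By strict concavity of $f$ this holds for $1<j<m$. It also holds for $j=m\ge2$ outside the boundary case.

Outside the boundary case take $b=\lambda/a$, so that $\gamma_1=0$. In the boundary case take $b=(M/a)e^{-1/L}$. Then $\gamma_1>0$ for small $\eps$, and
\[
\gamma_m=ma\bigl((1-\eps)e^{1/(mL)}-1\bigr)\sim a/L .
\]
Define $c_1=1$ and $c_{j+1}=c_j\,ja(z_j-1)/\bigl((z_{j+1}-1)\gamma_{j+1}\bigr)$. Then $C:=\max_jc_j$ is $O(1)$, or $O(L)$ in the boundary case. With $D_A=\sum_{i\in A}D_i$, consider
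\[
\Phi=\sum_{\emptyset\ne A\subseteq S}c_{|A|}\,b^{D_A/|A|}.
\]

Suppose $D>0$, and let $i$ be the server that the next arrival would join. It has the largest deficit. If $|A|=j$ and $i\notin A$, the drift of the term of $A$ is at most
\[
c_j\,ja(z_j-1)\,b^{D_A/j}.
\]
The drift of the term of $A\cup\{i\}$ is at most
\[
-c_{j+1}(z_{j+1}-1)\gamma_{j+1}\,b^{(D_A+D_i)/(j+1)}.
\]
Since $D_i\ge D_A/j$, these two drifts have a nonpositive sum. This pairs off all terms except that of $\{i\}$, whose drift is $-(b-1)b^{D_i}(\gamma_1+a\one\{D_i=K\})$.

When $D=0$, the drift of $\Phi$ is $O(C)$. The stationary mean drift is zero, so
\[
a(b-1)b^K\,P\bigl(\max_{i\in S}D_i=K\bigr)=O(C).
\]
Thus $\ell=O(Cb^{-K})$, uniformly in $K$. It follows that $\ell<\delta$ for some $K=a\Lambda+O(1)$, or $K=a\Lambda+O(\log L)$ in the boundary case.

Now start in stationarity at time $s$, and wait until every protected clock has ticked. This takes mean time at most $m/a$. By Wald's identity and Lemma~\ref{lem:thr}(c), the deficit then has mean $O(1)$, so the chain becomes full after a further mean time $O(1)$. Lemma~\ref{lem:thr}(d), the strong Markov property and \eqref{eq:forward} give
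\[
\bar\Delta\le\E\min_{i\in S}G_i(K)+O(1).
\]
Together with \eqref{eq:clt}, this completes (a).

\subsection{Upper bound in (b)}

Protect one best server, with queue length $Q$. Let $K$ be the largest integer with $(1-\eps)R_K<1$, so that $K=a\Lambda+O(1)$. Put
\[
p_k=(1-\eps)\frac\delta a\,r^k\quad(0\le k<K),\qquad p_K=1-(1-\eps)R_K .
\]
By the choice of $K$, $0<p_K\le rp_{K-1}$. Admit with probability $p_K/(rp_{K-1})$ at length $K-1$. Then $(p_k)$ is the stationary law of $Q$, and $\ell=(1-\eps)\delta$. The proofs of Lemma~\ref{lem:thr}(a) and of \eqref{eq:single} apply without change.

Since $R_{k+1}\ge rR_k$,
\[
\E Q+1=\sum_{k=0}^K\bigl(1-(1-\eps)R_k\bigr)\le aH+\eps\sum_{k\le K}R_k=aH+O(\eps).
\]
Also $P(Q<K/2)=O(r^{-K/2})$. Below length $K-1$ every arrival is admitted. So for $K\ge4$, a queue of length at least $K/2$ empties before its next admission with probability at most $(a/(a+\lambda))^{K/2}$. Hence $p=O(\eps^c)$ in \eqref{eq:single}, and $\bar\Delta\le H+O(\eps^c)$.

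It remains to check the hypothesis of (b) for $n=2$. If the rates are equal, then $f(2a)=0$ and $m=1$. Otherwise, consider $(1-y)\log(1-y)-y\log y$. This function is strictly concave on $[0,\frac12]$ and vanishes at both ends. At $y=\mu_2/M$ it gives
\begin{equation}\label{eq:slow}
f(\mu_2)>f(\mu_1),
\end{equation}
so the best server is unique.

\section{Two Servers in Proposition~\ref{prop:two}}\label{app:two}

(a) The first claim is \eqref{eq:slow}. By \eqref{eq:short}, $Q_1>(1+\eta)\mu_1\Lambda$ with $\pi$-probability tending to one. By Lemma~\ref{lem:flow}(c), so is $Q_2>(1-\xi)\mu_2\Lambda$, for each fixed $\xi>0$. Since $G_i(k)$ has variance $k/\mu_i^2$,
\[
\phi(q)\ge\min\{q_1/\mu_1,\ q_2/\mu_2,\ 2\Lambda\}-O(\sqrt\Lambda).
\]
Let $X=\min\{Q_2/(\mu_2\Lambda),1+\eta\}$. If $\bar\Delta\sim\Lambda$, then Lemma~\ref{lem:flow}(d) gives $\E_\pi X\le1+o(1)$. Also $\pi(X\le1-\xi)\to0$ for every $\xi>0$. Hence $X\to1$ in probability. Finally, Lemma~\ref{lem:flow}(c) gives $\pi(Q_1+Q_2\le k)\le(k+1)\eps$, and so $Q_1/Q_2\to\infty$.

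(b) Let $r=\lambda/\mu_2$. For small $\eps$ we have $\ell<\mu_2r^{-K}\le\delta/L<\delta$, and \eqref{eq:single} gives $\bar\Delta\le\Lambda+O(\log L)$.

Under any policy, $Z=Q_1+Q_2$ dominates an M/M/1 queue with service rate $M$. So the average delay is at least $1/\delta$. Under our policy, $(Q_1,Q_2)$ is an irreducible quasi-birth-death process with finitely many phases and negative mean drift. Such a process is positive recurrent and its stationary law has a geometric tail \cite{Neuts}. The stationary drift identities below are therefore valid.

Let $U=\sum_i\mu_i\one\{Q_i=0\}$, so that $\E U=\delta$. Zero mean drift of $Z^2$ gives
\[
\delta\,\E Z=\lambda+\E[ZU]\le\lambda+K\delta+\mu_2\,\E[Q_1\one\{Q_2=0\}].
\]
The drift of $r^{-Q_2}$ is $-(\lambda-\mu_2)$ at $Q_2=0$, is $(\lambda-\mu_2)r^{-K}$ at $Q_2=K$, and is zero otherwise. Moreover $Q_1$ rises only when $Q_2=K$. Zero mean drift of $Q_1r^{-Q_2}$ thus gives
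\[
\E[Q_1\one\{Q_2=0\}]\le r^{-K}\Bigl(\E Q_1+\frac{\lambda}{\lambda-\mu_2}\Bigr).
\]
Combining the two bounds, $(1-1/L)\,\E Z\le\lambda/\delta+K+O(1)$. Hence $\E Z\sim\lambda/\delta$.

\section{General Service Times in Theorem~\ref{thm:gen}}\label{app:gen}

\subsection{Lower bound}

Fix a stable policy, and let $I_i(t)$ be the idle time of server $i$ up to $t$. By the law of large numbers for renewal processes, its mean number of departures is $\mu_i(t-\E I_i(t))+o(t)$. Stability therefore gives $\sum_i\mu_i\E I_i(t)=\delta t+o(t)$.

Fix $\eta\in(0,1)$, a server $i$, and $z=z_i\in(0,\sigma_i)$. Let $X_j$ be the number of packets left behind by the $j$th departure from server $i$, with $X_0=0$. Set $X_j=0$ if there is no such departure. If $X_j\ge1$, then $X_{j+1}\le X_j-1+N$, where $N$ counts all arrivals to the system during the next service. We have $\E z^N=\E e^{-\lambda(1-z)Y_i}\ge\psi_i(z)$.

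Put $\theta=\psi_i(z)/z-1>0$. Given the history $\mathcal H_j$ up to the $j$th departure,
\[
\E[z^{X_{j+1}}-z^{X_j}\mid\mathcal H_j]\ge\theta z^{X_j}-(1+\theta)\one\{X_j=0\}.
\]
Let $J$ be the number of departures by time $t$. It has finite mean, and $\{j\le J\}$ is determined by $\mathcal H_j$. Sum over $0\le j\le J$. The increments telescope to a nonpositive number. Each $j\le J$ with $X_j=0$ starts an idle period, and all but at most one of these are ended by an arrival before $t$. Hence
\[
\theta\,\E\sum_{j\le J}z^{X_j}\le(1+\theta)\bigl(1+\lambda\E I_i(t)\bigr).
\]

So departures that leave at most $k$ packets have long-run mean rate $O(\eps z^{-k})$. By level crossing, the same holds for packets that find at most $k$ packets on joining queue $i$. For $k_i=\lfloor(1-\eta)L/\log(1/z_i)\rfloor$ this rate is $O(\eps^\eta)$.

Any other packet at server $i$ waits for at least $k_i$ services that have not yet begun. These are independent of the past and nonnegative. By Chernoff's bound, their sum is at most $(1-\eta)k_i/\mu_i$ with probability $O(\eps^c)$.

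Put $x=(1-\eta)\min_ik_i/\mu_i$. Packets with delay at most $x$ thus have total rate $O(\eps^c)$. Each of them causes $T(s)\le x$ only on a set of $s$ of length at most $x$. By \eqref{eq:forward}, $\bar\Delta\ge x(1-O(L\eps^c))$, uniformly over stable policies. Let $\eps\to0$, and then $\eta\downarrow0$ and $z_i\uparrow\sigma_i$.

\subsection{Upper bound}

Protect a maximizing server $i$ with threshold $K$, and fix $z\in(\sigma_i,1)$. There is $\theta'<1$ such that $\E z^N\le\theta'z$ for all small $\eps$. The embedded chain satisfies
\[
X_{j+1}=\min\{K-1,\ \max\{X_j,1\}-1+N\}.
\]
In stationarity this gives $\E z^X\le z^{K-1}+\theta'\,\E z^X$, so $P(X=0)=O(z^K)$. Departures occur at rate at most $\mu_i$, and idle periods have mean $1/\lambda$. Hence $\ell=O(z^K)$, and $\ell<\delta$ for some $K=L/\log(1/z)+O(1)$. The protected queue is regenerative, so stability follows as in Lemma~\ref{lem:thr}(a).

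Finally, $T(s)$ is at most the sum of the residual service time at $s$, at most $K$ further service times, and one idle period of mean $1/\lambda$. The time-averaged mean residual is at most $\mu_i\E Y_i^2/2$. By \eqref{eq:forward},
\[
\bar\Delta\le\frac{L}{\mu_i\log(1/z)}+O(1).
\]
Letting $z\downarrow\sigma_i$ slowly as $\eps\to0$ completes the proof.

\end{document}
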